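# Capacitated Submodular Maximization with I.I.D. Workers: An Optimal $1-1/e$ Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task with a monotone submodular utility may hire at most $b$ workers, who arrive i.i.d. from a known distribution over a long horizon. Xu (WINE 2023) obtained competitive ratios of $0.580$ for coverage utilities and $0.436$ for general ones, and asked whether the gap to the upper bounds can be closed. We close it for a single task, and hence for any market whose workers are uncapacitated. Our algorithm is $(1-1/e)$-competitive for every $b$, and no larger constant is possible, even with unlimited computation. More precisely, the optimal ratio for capacity $b$ is $1-(1-1/b)^b$ up to an error exponentially small in $b$. The usual benchmark LPs cannot certify more than $0.580$, so we use a benchmark that changes as the algorithm runs. We also settle the opposite extreme: when workers have arbitrary feasibility constraints, the optimal ratio is exactly $(19-67/e^3)/27\approx0.580$.

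## 1 Introduction

A gig platform often staffs a task with a small team whose members overlap in skills. The value of a team is then submodular, its size is capped, and each worker must be hired or rejected on arrival. Xu [1] proposed a model with these features, motivated by multi-skilled assignment and diverse team formation.

Simple algorithms achieve the ratio $1-1/e$ when the capacity is one or unlimited. Intermediate capacities are harder, because an early hire both uses a scarce slot and lowers the value of later hires. We show that these two losses need not accumulate.

**Tasks and arrivals.** There are finite sets $I$ of tasks and $J$ of worker types. In each of $T$ rounds one worker arrives, independently of the others, and has type $j$ with known probability $r_j/T>0$. This is the KIID setting. Assignments are immediate and irrevocable.

Task $i$ has a capacity $b_i$ and a utility $g_i$ on multisets of types, with $g_i(\emptyset)=0$. The marginal $g_i(S+j)-g_i(S)$ is nonnegative and nonincreasing in $S$. We maximize the expected total utility, under one of three kinds of constraints on workers.

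**Uncapacitated workers (ON-U).** A worker may join any number of compatible tasks. The tasks do not interact, so this is the i.i.d. submodular prophet problem under a cardinality constraint.

**Capacitated workers (ON-CSM).** A worker of type $j$ may join at most $b_j$ compatible tasks. This is the general online model of [1], and it contains ON-U.

**Workers with routes (ON-R).** Each type has a family of sets of tasks, called *routes*. A worker may join any subset of one of its routes. This model contains ON-CSM.

## 2 Preliminaries, Main Contributions, and Other Related Work

As in [1], guarantees are stated for $T\to\infty$. We describe algorithms in the Poisson model, where type $j$ arrives at rate $r_j$ during $[0,1]$. Appendix A converts them to $T$ rounds at the cost of a factor $1-o(1)$, uniformly over instances.

**Competitive ratio.** Let $\mathrm{OPT}$ be the expected utility of the best assignment in hindsight. An algorithm is $\rho$-competitive if its expected utility is at least $\rho\cdot\mathrm{OPT}$ on every instance. For a capacity $b$, write
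$$q=1-\frac1b,\qquad \gamma_b=1-\mathbb E\big[q^{\min(b,\mathrm{Pois}(b))}\big],$$
with $0^0=1$. The number $\gamma_b$ is the quantity $H(b-1)$ in Section 4.3 of [1], where it is shown that $\min_b\gamma_b=\gamma_3=(19-67/e^3)/27$.

**Example 1.** A *label* is a pair $(a,c)\in[M]\times[b]$, and $a$ is its *group*. The features are all maps $\varphi:[M]\to[b]$, each of weight $b^{-M}$. Label $(a,c)$ covers $\varphi$ if $\varphi(a)=c$. This coverage function has two properties:

- **(G1)** Any $n$ distinct labels from one group have value $n/b$.
- **(G2)** Any $n$ labels from distinct groups have value $1-q^n$.

Take one task of capacity $b$ with this utility. Let each label arrive at rate $1/M$, and let all other workers be useless. Both online benchmark LPs of [1] have value $1$. However, only $\mathrm{Pois}(b)$ useful workers arrive, and for large $M$ their groups are distinct with high probability. No algorithm earns more than $\gamma_b+o(1)$. Thus no comparison with those LPs can prove a ratio above $\gamma_3$, even for a single task.

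**Main Contributions.**

**Theorem 1** (Section 3). *There is an algorithm for ON-U under which every task of capacity $b$ obtains at least a fraction $\rho_b$ of its expected utility in the hindsight optimum, where*
$$\rho_b\ge 1-\frac1e\qquad\text{and}\qquad \rho_b\ge1-\Big(1-\frac1b\Big)^b-\frac{6\,(0.964)^b}{b^{3/2}}.$$
*The first inequality is strict for $b\ge2$.*

**Theorem 2** (Section 4). *For every $b$, no online algorithm has ratio above $1-(1-1/b)^b$ for a single task with capacity $b$ and a coverage utility, even with unlimited computation.*

**Remarks on Theorems 1 and 2.**

1. The optimal ratio for ON-U is exactly $1-1/e$, for both coverage and general utilities. To our knowledge, the best previous bounds for one task across all constant capacities were the $0.580$ and $0.436$ of [1].
2. For each $b$, the optimal ratio is exponentially close to the guarantee of the offline greedy algorithm [2].
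3. For constant capacities, as assumed in [1], the algorithm runs in polynomial time with an arbitrarily small loss (Appendix B).
4. Theorem 2 also bounds ON-CSM by $1-1/e$. The unconditional bounds inherited from matching are $0.823$ [3] and $0.703$ [4].

**Theorem 3** (Section 5). *When all tasks have capacity $b$, the optimal ratio for ON-R is exactly $\gamma_b$. For arbitrary capacities it is exactly $(19-67/e^3)/27$. The upper bounds hold for coverage utilities and unlimited computation.*

**Remarks on Theorem 3.** Theorem 1 therefore cannot extend to arbitrary constraints on workers. We do not determine the optimal ratio of the intermediate model ON-CSM. Our results place it between $\gamma_3$ and $1-1/e$.

**Main Techniques.** A policy that imitates the offline optimum hires at rate $b$, and loses value because it often ends with empty slots. It cannot simply hire faster, since it may already accept every arrival of some types.

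Our benchmark is the value of the current team together with the best $b$ workers from an imaginary pool. Over time we remove arrival rate from this pool and spend it on repeating earlier hiring rules. This speeds up hiring but lowers the benchmark. Each real hire raises the benchmark by at least what that worker would have been worth in the pool. If we remove rate at half the speed of hiring, these increases pay for the decrease in expectation.

**Other Related Work.** Kapralov, Post and Vondrák [5] obtained $1-1/e$ for uncapacitated tasks. Submodular prophet inequalities in adversarial order were studied by Rubinstein and Singla [6] and by Chekuri and Livanos [7].

The closest recent work is by Abdi et al. [8], on the harder secretary model. They obtain $1/e$ for every $b$, and $1-1/e-O(\log(b+1)/\sqrt b)$. They also prove the upper bound $1-(1-1/b)^b$ in that model, using a group construction that they credit to Udwani and Wajc. Example 1 and Theorem 2 adapt that construction to a known distribution. Esfandiari and Hajiaghayi [9] show that $1-1/e$ is tight for XOS buyers in random order, which is close to the case $b=1$ of Theorem 3.

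Several ingredients of our algorithm have precedents. Acceptance rates that grow over time appear in the classical i.i.d. prophet inequality [10, 11]. Sampled offline optima guide the algorithm of [3], and residual benchmarks are central to [12]. Poisson arrivals are used to go beyond the basic matching LP in [13, 14].

## 3 Uncapacitated Workers (ON-U)

It suffices to treat one task, with utility $g$ and capacity $b$, and to keep only its compatible types. Write $w_S(j)=g(S+j)-g(S)$. We add a *null type* $0$ whose marginal is always zero. Hiring a null worker just gives up a slot. For a nonnegative vector $v$, let $|v|$ denote the sum of its entries.

### 3.1 A Moving Benchmark and a Sampling Algorithm

For multisets $S$ and $\omega$, let
$$h_S(\omega)=\max\{g(S+O):O\subseteq\omega,\ |O|\le b\},$$
and fix a maximizer $O_S(\omega)$. The set $O$ may have $b$ members regardless of the size of $S$.

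For a positive vector $\mu\in\mathbb R^J$, let the *pool* $\omega$ contain $\mathrm{Pois}(\mu_j)$ workers of each type $j$, independently. Define
$$W(S,\mu)=\mathbb E[h_S(\omega)].$$
Let $x_j(S,\mu)$ be the expected number of type-$j$ workers in $O_S(\omega)$, and put $x_0=b-\sum_{j\in J}x_j$. Both $W$ and $x$ are smooth in $\mu$, being Poisson expectations of bounded functions. Note that $W(\emptyset,r)=\mathrm{OPT}$.

**Lemma 1.** *Let $x=x(S,\mu)$. Let $d_j=\partial W(S,\mu)/\partial\mu_j$ for $j\in J$, and $d_0=0$. Then:*

- **(P1)** *$x\ge0$, $|x|=b$, and $x_j\le\mu_j$ for $j\in J$.*
- **(P2)** *$g(S')+\langle x,w_{S'}\rangle\ge W(S,\mu)$ for every $S'\supseteq S$.*
- **(P3)** *$0\le d_j\le W(S+j,\mu)-W(S,\mu)$ for every $j$.*

*Proof.* Property (P1) holds because $O=O_S(\omega)$ is contained in $\omega$ and has at most $b$ members. For (P2), take expectations in
$$g(S')+\sum_{j\in O}w_{S'}(j)\ge g(S'+O)\ge g(S+O).$$

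For (P3), the case $j=0$ is trivial. For $j\in J$, differentiating the Poisson probabilities gives
$$d_j=\mathbb E[h_S(\omega+j)-h_S(\omega)]\ge0.$$
Take a maximizer for $h_S(\omega+j)$ and remove one copy of $j$ if it has one. What remains is contained in $\omega$. Hence $h_{S+j}(\omega)\ge h_S(\omega+j)$, which gives the upper bound. ∎

> **Algorithm 1.**
>
> Maintain the team $S$, the number $n$ of free slots, and a *reserve* vector $D$ indexed by $J\cup\{0\}$. Initially $S=\emptyset$, $n=b$ and $D=0$. At every time, set
> $$\mu_j=r_j-D_j\ \ (j\in J),\qquad y=x(S,\mu)+D,\qquad \kappa=\begin{cases}1/2&n\ge2,\\0&n\le1.\end{cases}$$
> While $n\ge1$ and $t\le1$:
>
> 1. Increase the reserve continuously by $\dot D=\kappa y$.
> 2. When a worker of type $j$ arrives, hire it with probability $y_j/r_j$.
> 3. Hire null workers at rate $y_0$, using a private clock.
>
> Each hire is added to $S$ and lowers $n$ by one.

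**Remarks on Algorithm 1.** (i) By (P1), $y_j\le\mu_j+D_j=r_j$, so Step 2 is valid. It also follows that $D_j\le r_j/2$, so $\mu$ stays positive. Between hires, Step 1 is a smooth differential equation.

(ii) Type $j$ is hired at rate $y_j$. Define the *speed* $\beta=1+|D|/b$. Then
$$|y|=b\beta,\qquad \dot\beta=\kappa\beta.\tag{1}$$

### 3.2 Proof of Theorem 1

**A Balls-and-Bins Model.** By (1), the evolution of $(n,\beta)$ does not depend on the instance. Balls fall at rate $b\beta$ into a bin with $n$ free slots. The speed grows exponentially at rate $1/2$ until one slot remains, and then stays fixed.

Starting from $(n,\beta)$ at time $t$, let $A$ be the number of balls that enter the bin by time $1$. Define
$$\psi_n(t,\beta)=1-\mathbb E[q^A],\qquad \rho_b=\psi_b(0,1).$$
Theorem 1 follows by applying the next two results to each task.

**Theorem 4.** *Algorithm 1 has expected utility at least $\rho_b\cdot\mathrm{OPT}$.*

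**Lemma 2.** *The numbers $\rho_b$ satisfy the inequalities of Theorem 1.*

We prove them in Sections 3.3 and 3.4.

### 3.3 Proof of Theorem 4

Write $W=W(S,\mu)$ for the current benchmark. Define a continuous process $U$ and a *target* $Y$ by
$$U(0)=0,\qquad \dot U=\kappa(W+U),\qquad Y=\frac{W+U}{\beta}.$$
Initially $Y=\mathrm{OPT}$. The first lemma says that an average hire gains at least a $1/b$ fraction of the distance to the target.

**Lemma 3.** *At every time, $\langle y,w_S\rangle\ge\beta\,(Y-g(S))$.*

*Proof.* Fix a run and a time $t$, and let $S'=S(t)$. For $s\le t$, put
$$F(s)=\langle D(s),w_{S'}\rangle+(\beta(s)-1)\,g(S')-U(s).$$
This function is continuous, and $F(0)=0$. Between hires,
$$\dot F=\kappa\big(F+\langle x,w_{S'}\rangle+g(S')-W\big)\ge\kappa F,$$
where we used (P2) and $S(s)\subseteq S'$. Hence $F(t)\ge0$. Adding (P2) at time $t$ gives $\langle y,w_{S'}\rangle+\beta g(S')\ge W+U$. ∎

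The second lemma explains the choice $\kappa=1/2$.

**Lemma 4.** *For $n\ge2$, we have $\psi_n(t,\beta)\le2\psi_{n-1}(t,\beta)$.*

*Proof.* Let $\lambda(u)=b\beta e^{(u-t)/2}$. Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process with rate $\lambda$ on $[t,\infty)$, and put $\tau_0=t$.

If the bin is left with one slot at time $u\le1$, that slot is filled with probability
$$f(u)=1-e^{-\lambda(u)(1-u)}.$$
Set $f(u)=0$ for $u>1$. On $[t,1]$,
$$f'(u)=-\tfrac12(1+u)\,\lambda(u)\,(1-f(u))\le0.\tag{2}$$
Let $P_\ell=\Pr[\tau_\ell\le1]$ and $Q_n=\mathbb E[f(\tau_{n-1})]$. Since $b(1-q^A)=\sum_{\ell=1}^{A}q^{\ell-1}$, for every $n\ge1$ we have
$$b\,\psi_n=\sum_{\ell=1}^{n-1}q^{\ell-1}P_\ell+q^{n-1}Q_n.\tag{3}$$

By (2), $Q_n\le Q_{n-1}$. For $n\ge3$, equation (3) therefore gives
$$b(\psi_n-\psi_{n-1})\le q^{n-2}P_{n-1}\le P_1\le b\,\psi_{n-1}.$$

For $n=2$, let $\sigma(u)=\Pr[\tau_1>u]$, so that $\sigma'=-\lambda\sigma$. Using (2) and $f(1)=0$,
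$$
\begin{aligned}
2b\,\psi_1=2f(t)&=-2\int_t^1(\sigma f)'\,du
=\int_t^1\lambda\sigma\,\big[2f+(1+u)(1-f)\big]\,du\\
&\ge\int_t^1\lambda\sigma\,(1+f)\,du=P_1+Q_2\ge b\,\psi_2.\qquad∎
\end{aligned}
$$

*Proof of Theorem 4.* Consider the potential
$$\Phi=g(S)+\psi_n(t,\beta)\,\big(Y-g(S)\big).$$
It equals $\rho_b\cdot\mathrm{OPT}$ at time $0$ and $g(S)$ at time $1$. It is constant once $n=0$. We show that its drift is nonnegative when $n\ge1$. Write $R=Y-g(S)$ and $L=\langle y,d\rangle\ge0$.

*Between hires.* We have $\dot W=-\kappa L$, and so
$$\dot Y=\frac{\dot W+\kappa(W+U)}{\beta}-\kappa Y=-\frac{\kappa L}{\beta}.$$
Let $\dot\psi_n=\partial_t\psi_n+\kappa\beta\,\partial_\beta\psi_n$. The backward equation of the balls-and-bins model is
$$\dot\psi_n=b\beta\big[q(1-\psi_{n-1})-(1-\psi_n)\big]=b\beta(\psi_n-\psi_{n-1})-\beta(1-\psi_{n-1}).$$
Thus $\Phi$ changes continuously at rate
$$\big[b\beta(\psi_n-\psi_{n-1})-\beta(1-\psi_{n-1})\big]R-\frac{\kappa\psi_nL}{\beta}.\tag{4}$$

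*At a hire of type $j$.* The utility rises by $w_S(j)$, while $D$, $U$ and $\beta$ do not change. By (P3), $Y$ rises by at least $d_j/\beta$. So $\Phi$ changes by at least
$$(1-\psi_{n-1})\,w_S(j)+\frac{\psi_{n-1}d_j}{\beta}-(\psi_n-\psi_{n-1})R.$$
Multiply by the rate $y_j$ and sum over $j$, including the null type. By (1) and Lemma 3, hires contribute drift at least
$$\beta(1-\psi_{n-1})R+\frac{\psi_{n-1}L}{\beta}-b\beta(\psi_n-\psi_{n-1})R.\tag{5}$$

The terms containing $R$ cancel in the sum of (4) and (5). The total drift is therefore at least
$$(\psi_{n-1}-\kappa\psi_n)\,\frac L\beta.$$
This is zero for $n=1$, and nonnegative for $n\ge2$ by Lemma 4. All rates and values are bounded, so Dynkin's formula gives $\mathbb E[\Phi(1)]\ge\Phi(0)$. ∎

### 3.4 Proof of Lemma 2

For $b=1$, the speed stays at $1$ and $\rho_1=1-1/e$, which satisfies both inequalities. Assume $b\ge2$, and use the notation of Lemma 4 with $t=0$ and $\beta=1$.

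The number $N$ of Poisson points in $[0,1]$ has mean $zb$, where
$$z=2(\sqrt e-1)=1.29744\ldots$$
Put $p_b=\Pr[N=b-1]=e^{-zb}(zb)^{b-1}/(b-1)!$.

**The last slot.** We first show that
$$1-Q_b\le\Pr[N\le b-1]+\frac{3p_b}{4(b+1)}.\tag{6}$$

For $u\in[0,1]$, define $\xi\in[0,1]$ by $\int_u^1\lambda=zb\xi$, and let
$$\delta(\xi)=zb\xi-\lambda(u)(1-u).$$
This is the intensity lost by fixing the speed at time $u$. The variable $\int_0^{\tau_{b-1}}\lambda$ has the Gamma distribution with shape $b-1$. Substituting its density gives
$$1-Q_b=\Pr[N\le b-2]+p_b\int_0^1(b-1)(1-\xi)^{b-2}e^{\delta(\xi)}\,d\xi.\tag{7}$$

The quantity $\eta=1-e^{-(1-u)/2}$ is proportional to $\xi$, and
$$\delta=2b\sqrt e\,\big[\eta+(1-\eta)\ln(1-\eta)\big]=2b\sqrt e\sum_{k\ge2}\frac{\eta^k}{k(k-1)}.$$
Hence $\delta(\xi)/\xi^2$ is increasing. Since $\delta(1)=(z-1)b$, we get $\delta(\xi)\le0.3\,b\xi^2$.

Expanding the exponential bounds the integral in (7) by $\sum_{k\ge0}a_k$, where $a_0=1$ and
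$$a_k=\frac{(0.3b)^k\,(2k)!}{k!\;b(b+1)\cdots(b+2k-1)}.$$
Here $a_1=0.6/(b+1)$. For $k\ge1$, the AM–GM inequality gives
$$\frac{a_{k+1}}{a_k}=\frac{0.6\,b(2k+1)}{(b+2k)(b+2k+1)}\le0.15\cdot\frac{b+2k+1}{b+2k}<0.2.$$
So $\sum_{k\ge1}a_k\le0.75/(b+1)$, which proves (6).

**The total loss.** Substitute (6) and $1-P_\ell=\Pr[N\le\ell-1]$ into (3), and group the terms by the value $N=b-1-k$. This gives
$$\rho_b\ge1-q^b-\frac{q^{b-1}}{b}\,\Delta_b,\qquad \Delta_b=p_b\Big(G_b+\frac{3}{4(b+1)}\Big),\tag{8}$$
where
$$G_b=\sum_{k=0}^{b-1}z^{-k}\sum_{\ell=0}^{k}q^{-\ell}\prod_{h=1}^{k}\Big(1-\frac hb\Big).$$

The sequence $p_b$ is decreasing, because
$$p_{b+1}/p_b=ze^{-z}(1+1/b)^b<ze^{1-z}<0.964.$$
The sequence $G_b$ is nondecreasing. Indeed, $q^{-\ell}\prod_{h\le k}(1-h/b)$ is a product of factors $\frac{b-h}{b-1}$ and $\frac{b-h}{b}$, each of which lies in $[0,1]$ and is nondecreasing in $b$. The same observation gives $G_b\le(1-1/z)^{-2}<19.03$.

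Stirling's bound gives $p_b\le0.964^b/(z\sqrt{2\pi b})$. Hence $\Delta_b\le6(0.964)^b/\sqrt b$, and (8) yields the second inequality of Theorem 1.

**Comparison with $1-1/e$.** By (8), it suffices to show that
$$\Delta_b<\theta_b:=\frac{b\,q^{1-b}}{e}-(b-1).$$
The values $\theta_2,\ldots,\theta_6$ exceed $0.471$, $0.483$, $0.488$, $0.490$ and $0.492$, respectively. For $b\ge7$, the standard inequality $q^{b-1/2}\le1/e$ gives $\theta_b\ge\sqrt q/(1+\sqrt q)>0.48$.

By monotonicity, for $b_1\le b\le b_2$ we have $\Delta_b\le p_{b_1}\big(G_{b_2}+\frac{3}{4(b_1+1)}\big)$. The table evaluates this bound from the formulas above, with all entries rounded up.

| Range of $b$ | $p_{b_1}$ | $G_{b_2}$ | Bound on $\Delta_b$ |
|---|---|---|---|
| 2 | 0.1938 | 2.157 | 0.4665 |
| 3 | 0.1546 | 2.912 | 0.4792 |
| 4 | 0.1299 | 3.543 | 0.4798 |
| 5 | 0.1124 | 4.093 | 0.4742 |
| 6 | 0.0992 | 4.582 | 0.4652 |
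| 7 | 0.0887 | 5.025 | 0.4541 |
| 8–9 | 0.0800 | 5.800 | 0.4707 |
| 10–13 | 0.0666 | 7.045 | 0.4738 |
| 14–24 | 0.0487 | 9.340 | 0.4573 |
| 25 and above | 0.0244 | 19.03 | 0.4651 |

Thus $\Delta_2<\theta_2$, and $\Delta_b<0.48<\theta_b$ for all $b\ge3$. ∎

## 4 An Upper Bound for a Single Task

*Proof of Theorem 2.* Use the utility of Example 1. Let $T=\lceil M/\ln M\rceil$ workers arrive with independent uniform labels, and let $M\to\infty$.

With probability $1-o(1)$, the arrivals contain a Poisson sample of total rate $T/2$. In such a sample, each group has all its labels present with probability $(1-e^{-T/(2bM)})^b$, independently of the other groups. This probability is of order $(\ln M)^{-b}$, so some group is complete with probability $1-o(1)$. By (G1), $\mathrm{OPT}=1-o(1)$.

Whenever an online algorithm hires a worker, the probability that another member of that group arrives later is at most $T/M$. There are at most $b$ hires. Hence, except with probability $bT/M=o(1)$, all hires come from distinct groups. By (G2), the expected utility is at most $1-q^b+o(1)$. ∎

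## 5 Workers with Routes (ON-R)

### 5.1 Proof of the Lower Bound in Theorem 3

We use the non-adaptive sampling approach of [1], analyzed with the greedy recursion of [2].

For a nonempty set $B$ of tasks, let $x_{jB}$ be the expected number of type-$j$ workers that the hindsight optimum assigns to exactly the tasks in $B$. Then $\sum_Bx_{jB}\le r_j$. When a worker of type $j$ arrives, propose it to all tasks in $B$ with probability $x_{jB}/r_j$.

Fix a task with capacity $b$ and utility $g$, and let $V$ be its expected utility in the optimum. Its proposals form a Poisson process whose rate vector $x$ satisfies $|x|\le b$. As in (P2), $g(S)+\langle x,w_S\rangle\ge V$ for every $S$.

Add null proposals to make the total rate $b$, and accept the first $b$ proposals. Their types are i.i.d. and independent of their number. Each one gains at least $(V-g(S))/b$ in expectation, so $n$ of them yield at least $(1-q^n)V$. Averaging over $n=\min(b,\mathrm{Pois}(b))$ gives $\gamma_bV$. ∎

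### 5.2 Proof of the Upper Bound in Theorem 3

The construction lets the hindsight optimum give almost every task a complete group. An online algorithm can only give a typical task an independent sample.

**The instance.** There are $K$ types for each label of Example 1, and all types are equally likely. Let $T=bM^2$. A *plan* is a sequence $\pi\in J^T$.

There is one task for each function $i:J^T\to[M]\times[M]$. Every task has capacity $b$ and the utility of Example 1.

Suppose that position $t$ of plan $\pi$ is the $s$-th occurrence of the label $(a,c)$ in $\pi$. Give type $\pi_t$ the route
$$R(\pi,t)=\{i:\ i(\pi)=(a,s)\},$$
which is empty if $s>M$. These are all the routes. We measure average utility per task.

**The hindsight optimum.** Take $\pi$ to be the actual arrival sequence, and use route $R(\pi,t)$ in round $t$. A task with $i(\pi)=(a,s)$ receives one worker of label $(a,c)$ for each $c$ such that this label occurs at least $s$ times.

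The number $X$ of occurrences of a label is binomial with mean $M$. By (G1), the expected average utility is
$$\mathbb E[\min(X,M)]/M\ge1-M^{-1/2}.$$

**Online algorithms.** We may assume that the algorithm names a route, and hence a plan, in every round. If two rounds use the same plan, the type of the later worker occurs in the plan chosen earlier. For a given pair of rounds, this has probability at most $T/|J|$. So all chosen plans are distinct except with probability $T^3/|J|$, which tends to zero as $K\to\infty$.

Fix a run with distinct plans, and choose a task $i$ uniformly at random. Its values $i(\pi)$ on these plans are independent. It therefore lies in each of the $T$ chosen routes independently, with probability at most $M^{-2}$.

Consider the subsample that keeps each arrived worker independently with probability $M^{-2}$. The average utility in the run is at most the expected value of the best team of at most $b$ workers from this subsample.

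Now average over the arrivals. The subsample consists of $\mathrm{Bin}(bM^2,M^{-2})$ independent uniform labels, and two of them share a group with probability at most $b^2/M$. By (G2), its expected best value tends to $\gamma_b$ as $M\to\infty$. Letting $K\to\infty$ and then $M\to\infty$ completes the proof. ∎

## 6 Conclusions and Future Work

With uncapacitated i.i.d. workers, the ratio $1-1/e$ is achievable for every task capacity and is the best possible constant. With arbitrary constraints on workers, the constant $0.580$ of [1] is optimal.

The main remaining question is whether $1-1/e$ is achievable for ON-CSM. Algorithm 1 hires some types faster than the offline optimum does, so tasks that compete for those types would have to coordinate. We also leave open whether Theorem 1 holds without loss for every finite $T$, and what the optimal ratio is when a task has a matroid constraint.

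## Appendix

### A From Poisson Arrivals to $T$ Rounds

Let $V_n$ be the expected hindsight optimum with $n$ i.i.d. workers. It is nondecreasing in $n$. Keeping a random $n$ of the $T$ workers shows that $V_n\ge(n/T)V_T$ for $n\le T$, by submodularity. Subadditivity gives $V_n\le nV_T$ for all $n$.

Let $\varepsilon=T^{-1/3}$. Draw $\nu\sim\mathrm{Pois}((1-\varepsilon)T)$ and $\nu$ sorted uniform times in $[0,1]$. Give these times to the first $\nu$ workers, simulating extra workers if $\nu>T$. Run the Poisson algorithm for the rates $(1-\varepsilon)r$.

Its benchmark is at least $\mathbb E[\min(\nu,T)]\,V_T/T=(1-o(1))V_T$. The simulated workers contribute at most $\mathbb E[(\nu-T)^+]\,V_T=o(1)\,V_T$, by the Poisson tail bound. Both errors depend only on $T$.

### B Running Time of Algorithm 1

Suppose that the algorithm replaces $x$ by an estimate $\hat x$ that satisfies (P1). Let
$$\mathcal E=\sup_t\sum_{j\in J}|\hat x_j-x_j|\,g(\{j\}).$$
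Then (P2) holds with additive error $\mathcal E$, and the proof of Lemma 3 gives additive error $\beta\mathcal E$. Nothing else in the proof of Theorem 4 changes. Since $\beta\le\sqrt e$, the total loss is at most $\sqrt e\,\mathbb E[\mathcal E]$.

By Poisson size-biasing, $x_j/\mu_j$ is the expected fraction of the type-$j$ workers in $\omega+j$ that belong to $O_S(\omega+j)$. This fraction lies in $[0,1]$, and one sample of it takes $|J|^{O(b)}$ value queries.

Estimate these expectations within $\delta$ at the start, after each hire, and every $\delta/T$ time units, with total failure probability at most $\delta$. Between estimates, the law of the pool changes by at most $\delta$ in total variation. Set $\hat x_j$ to $\mu_j$ times the estimate. If the sum exceeds $b$, scale it down, and otherwise pad with the null type.

When the estimates succeed, $|\hat x_j-x_j|=O(\delta T)\,r_j$. In every case the difference is at most $r_j$. Since $\sum_jr_jg(\{j\})=O(T)\cdot\mathrm{OPT}$, choosing $\delta=\varepsilon/T^2$ makes the loss $O(\varepsilon)\cdot\mathrm{OPT}$. The running time is polynomial in $T$, $|J|^b$ and $1/\varepsilon$.
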